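# Monotonicity Replaces Smoothness in Time-Varying Network Games: Stage Regret of Order $N^{-2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient play over a random network with random participation learns an approximate Nash equilibrium of the stage games. When the costs of the $N$ agents are only Lipschitz, the known approximation error is of order $N^{-1/2}$. We ask whether this rate is compatible with monotonicity of the stage games. We show that, over any nonnegative network, strong monotonicity forces Lipschitz costs to behave almost like smooth ones. As a consequence, with no bound on second derivatives, the population-averaged regret of the learned profile is at most $N^{-2/3}$. It is at most $\min\{\sqrt d/N,1/d\}$ when the degrees are of order $d$, and hence $1/N$ on dense networks. The same rates govern the mean squared distance to the exact stage equilibrium, and gradient play attains these regret rates up to an additional $1/T$ after $T$ stages. All bounds hold up to logarithmic factors. Examples show that the dependence on $N$ and $d$ is optimal, and that monotonicity of the expected game alone does not suffice.

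## I. Introduction

In large networked systems, agents typically act before they know who is present and with whom they will interact. They can learn to play well on average, but at each stage they incur regret relative to the strategy they would have chosen in hindsight. Al Taha, Rokade and Parise [1] study this situation for Lipschitz costs whose gradients need not be Lipschitz. Local aggregates fluctuate by about $N^{-1/2}$, and they obtain a regret of order $\sqrt{\log N/N}$ for the learned profile.

For a single agent, the exponent $1/2$ is natural. A cost with a kink that moves with the aggregate, such as a slightly smoothed $|s_i-z_i|$, turns fluctuations into regret at first order. Such an agent, however, also reacts sharply to its neighbors, and monotonicity restricts these reactions. This paper asks *how much of the population can have first-order regret when the stage games are monotone*.

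### A. Main contributions

Our first result concerns a single strongly monotone game with Lipschitz costs over an arbitrary network. If the opponents move away from the equilibrium, then the total regret of the equilibrium strategies grows at most quadratically, up to an additive term determined by the degrees (Theorem 3.3). It follows that approximate equilibria are close to the exact one (Corollary 3.4).

We then consider the random network model of [1], with stage games that are strongly monotone with high probability. Up to logarithmic factors, the worst-case population-averaged regret of the learned profile is

$$\min\Big\{\frac{\sqrt d}{N},\ \frac1d\Big\}$$

when the nonzero expected degrees are of order $d$, and $N^{-2/3}$ over all networks (Theorems 4.1 and 4.4). The hardest networks therefore have degree $N^{2/3}$, although fluctuations are largest on dense networks. The same rates are optimal for the mean squared distance to the stage equilibrium. For gradient play, the rate $\sqrt{N/T}+N^{-1/2}$ of [1] becomes $T^{-1}+N^{-2/3}$, and $T^{-1}+N^{-1}$ on dense networks (Corollary 4.2).

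Unlike [1], we assume monotonicity of the stage games and we average over agents. Proposition 4.5 shows that the exponent $1/2$ cannot be improved if either change is omitted. The powers of $\log N$ in our bounds are large and have not been optimized.

### B. Related works

The closest works are [1] and its linear-quadratic predecessor [2]. Small regret in hindsight is also studied as *ex post stability* of large games [3], [4], [5]. Those results use laws of large numbers or concentration of measure rather than monotonicity. When each opponent has influence $1/N$, concentration gives the exponent $1/2$.

Distances between *equilibria of large games* are bounded in [6] under a contraction condition that involves a Lipschitz constant of the gradient. Nonsmooth aggregative games are covered in [7], where perturbations are measured through subdifferentials. Here only the values of the costs are known to be stable.

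Monotonicity is a known source of *regularity estimates* in mean field and many-player differential games [8], [9], where the data are assumed smooth. We are not aware of earlier work that obtains second-order bounds for network games from monotonicity and Lipschitz costs alone. Our proofs use three standard devices: Gaussian smoothing (see, e.g., [10]), summation over dyadic smoothing scales, and the telescoping argument of [11].

### C. Paper organization

Section II describes the model. Section III proves the regularity estimate for a fixed network. Section IV derives the regret guarantees and the lower bounds. Section V concludes.

### D. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[a]_+:=\max\{a,0\}$, and $g$ for a standard Gaussian vector in $\mathbb R^n$. For a profile $s=[s_i]_i$ and $w\in\mathbb R^n$, we set $s\oplus w:=[s_i+w]_i$. Throughout, $N\ge3$ and $\ell:=\log N$.

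The positive constants $C,c$ may change from line to line. They depend only on the parameters $n,s_{\max},L,\mu,\rho$ introduced below. The main upper bounds are trivial for bounded $N$, so in their proofs and in Lemmas 3.1 and 3.2 we assume that $N$ exceeds such a constant.

## II. Preliminaries

### A. One shot game

A *network* is a matrix $A\in[0,1]^{N\times N}$ with zero diagonal. Agent $i$ chooses $s_i\in\mathcal S_i\subset\mathbb R^n$ and pays $J_i(s_i,z_i(s|A))$, where

$$z_i(s|A):=\frac1N\sum_jA_{ij}s_j .$$

The game Jacobian is $F(s,A):=[\nabla_{s_i}J_i(s_i,z_i(s|A))]_i$. Let $\mathcal S:=\prod_i\mathcal S_i$. Let $\mathcal S^r$ be the set of profiles in which every $s_i$ lies within distance $r$ of $\mathcal S_i$.

**Assumption 1 (Compactness and Lipschitz costs).** Each $\mathcal S_i$ is nonempty, convex, compact and contained in the ball of radius $s_{\max}$ about the origin. Each $J_i:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuously differentiable, and

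$$|J_i(x,z)-J_i(x',z')|\le L(\|x-x'\|+\|z-z'\|).$$

No modulus of continuity is imposed on the gradients. We fix $\mu,\rho>0$.

**Definition 1 (Monotone network).** A network $A$ is *monotone* if

$$\langle F(s,A)-F(s',A),s-s'\rangle\ge\mu\|s-s'\|^2\qquad\forall s,s'\in\mathcal S^\rho .$$

The global Lipschitz condition is only a convenience. A cost that is Lipschitz on a fixed neighborhood of the relevant bounded set can be cut off outside that set.

For $x\in\mathcal S$, define the individual and total regrets

$$R_i(x_i,z):=J_i(x_i,z)-\min_{y\in\mathcal S_i}J_i(y,z),\qquad \mathcal R_A(x,s):=\sum_iR_i(x_i,z_i(s|A)).$$

Thus $\mathcal R_A(x,s)$ evaluates each $x_i$ against opponents who play $s$. Each $R_i$ takes values in $[0,2Ls_{\max}]$ and is $2L$-Lipschitz in $z$.

Let $A$ be monotone and $s\in\mathcal S^\rho$. Since $z_i(s|A)$ does not depend on $s_i$, the function $J_i(\cdot,z_i(s|A))$ is $\mu$-strongly convex on $\mathcal S_i$. The profile $y$ of best responses to $s$ therefore satisfies

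$$\frac\mu2\|x-y\|^2\le\mathcal R_A(x,s)\qquad\forall x\in\mathcal S. \tag{1}$$

Moreover, the game has a unique Nash equilibrium $s^A\in\mathcal S$, namely the solution of the associated strongly monotone variational inequality [12].

Our bounds depend on the network through its degrees $d_i(A):=\sum_jA_{ij}$ and the quantity

$$\varepsilon(A):=\min_{1\le D\le N}\Big\{\frac1D+\frac1{N^2}\sum_{i:\,d_i(A)<D}\sqrt{d_i(A)}\Big\}. \tag{2}$$

The minimum is attained by lower semicontinuity. The choice $D=N^{2/3}$ shows that every network satisfies

$$1/N\le\varepsilon(A)\le2N^{-2/3}. \tag{3}$$

If all nonzero degrees lie in $[d_-,d_+]\subseteq[1,N]$, the choices $D=d_-$ and $D=N$ give

$$\varepsilon(A)\le\min\{1/d_-,\ (1+\sqrt{d_+})/N\}. \tag{4}$$

### B. Random network model and learning dynamics

We use the model of [1]. The stage network is $A=GP$, where $G$ is a network with independent entries. The matrix $P$ is diagonal and independent of $G$, with independent entries $P_{ii}\sim\mathrm{Ber}(\bar P_{ii})$ and $\bar P_{ii}>0$. In particular, the entries within any one row of $A$ are independent. We write

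$$\bar A:=\mathbb E[A],\qquad \bar d_i:=d_i(\bar A),\qquad\bar\varepsilon:=\varepsilon(\bar A).$$

The expected game has costs $\tilde J_i(s):=\mathbb E J_i(s_i,z_i(s|A))$. By dominated convergence, its game Jacobian is $\tilde F=\mathbb EF(\cdot,A)$.

**Assumption 2 (Monotonicity).**

1. $\tilde F$ is $\mu$-strongly monotone on $\mathcal S$.
2. $A$ is monotone with probability at least $1-1/N$.

Both parts hold if $A$ is monotone almost surely. Under part 1, the expected game has a unique Nash equilibrium $\bar s$.

Given independent copies $A^k=G^kP^k$ of $A$, projected gradient play is

$$s_i^{k+1}=\Pi_{\mathcal S_i}\big[s_i^k-\tau^kP^k_{ii}F_i(s^k,A^k)\big]. \tag{5}$$

It is shown in [1] that these dynamics learn $\bar s$. As in [1], regret is defined for all agents. Since it is nonnegative, our upper bounds also hold if only participating agents are counted.

## III. Regularity of Monotone Network Games

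In this section, Assumption 1 holds and $A$ is a fixed monotone network. We abbreviate $z_i(s):=z_i(s|A)$, $F(s):=F(s,A)$ and $d_i:=d_i(A)$.

### A. Smoothed cost increments

Let $\sigma_i:=\frac1N(\sum_jA_{ij}^2)^{1/2}$, so that $\sigma_i\le\sqrt{d_i}/N\le N^{-1/2}$. For $\delta\ge0$, define

$$\Gamma_i^\delta(x_i,u_i,z):=\mathbb E\big[J_i(x_i+u_i,z+\delta\sigma_ig)-J_i(x_i,z+\delta\sigma_ig)\big].$$

This function is $2L$-Lipschitz in $z$. Set $\delta_0:=c_0/\sqrt\ell$, with a constant $c_0$ so small that

$$\delta_0\le\frac{\rho}{8(2s_{\max}+\rho)},\qquad \mathbb P(2\delta_0\|g\|>\rho/4)\le N^{-5}. \tag{6}$$

By convexity, a cost increment does not decrease when its starting point moves in the direction $u_i$. The next lemma shows that this remains approximately true when the opponents move as well.

The proof tests the increments of a sparse random set of agents. The other agents restore the aggregates and add Gaussian noise to their own strategies. Because no agent enters its own aggregate, this noise turns their gradients into differences of costs, which Assumption 1 controls.

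**Lemma 3.1.** Let $s,s'\in\mathcal S^{\rho/2}$, let $\alpha,\eta\in[N^{-1/2},1]$ and $\delta\in[N^{-1/2},\delta_0]$, and let $x,\ x+(1+\alpha)u\in\mathcal S$. Then

$$\begin{aligned}&\sum_i\big[\Gamma_i^\delta(x_i,u_i,z_i(s))-\Gamma_i^\delta(x_i+\alpha u_i,u_i,z_i(s'))\big]_+\\&\qquad\le C\Big(\frac{\|s-s'\|^2}{\alpha\eta\delta^2}+\alpha\eta\|u\|^2+\|x-s\|+\|u\|+1\Big).\end{aligned}$$

*Proof.* Replacing $u_i$ by $0$ makes the $i$-th bracket vanish, preserves the hypotheses, and does not increase the right-hand side. It therefore suffices to bound the sum $\Sigma$ of the brackets without positive parts.

*Step 1: Two random profiles.* Let $\theta:=\eta\delta\in[1/N,\delta_0]$ and $\delta':=\delta/\sqrt{1-\theta}\le2\delta$. Define

$$b:=s-\tfrac{\theta}{1-\theta}\big(x+\tfrac12u-s\big),\qquad b':=s'-\tfrac{\theta}{1-\theta}\big(x+(\tfrac12+\alpha)u-s'\big),$$

and $v:=b'-b=(s'-s-\theta\alpha u)/(1-\theta)$. Draw $\chi_j\sim\mathrm{Ber}(\theta)$, $t_j$ uniform on $[0,1]$, and standard Gaussian vectors $g_j$, all independently. Set

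$$(X_j,X_j'):=\begin{cases}(x_j+t_ju_j,\ x_j+(t_j+\alpha)u_j)&\text{if }\chi_j=1,\\(b_j+\delta'g_j,\ b_j'+\delta'g_j)&\text{if }\chi_j=0.\end{cases}$$

Then $\mathbb EX=s$ and $\mathbb EX'=s'$. By (6), we have $b,b'\in\mathcal S^{3\rho/4}$, and $X,X'\in\mathcal S^\rho$ with probability at least $1-N^{-4}$.

The variables $Q_j:=\langle F_j(X')-F_j(X),X_j'-X_j\rangle$ always satisfy $|Q_j|\le C$. Monotonicity therefore gives

$$\sum_j\mathbb EQ_j\ge-CN^{-3}. \tag{7}$$

Since $A_{jj}=0$, the pair $(z_j(X),z_j(X'))$ is independent of $(\chi_j,t_j,g_j)$.

*Step 2: Agents with $\chi_j=0$.* Condition on $\chi_j=0$, $z_j(X)=z$ and $z_j(X')=z'$. By Gaussian integration by parts, the conditional mean of $Q_j$ is

$$\frac1{\delta'}\mathbb E\Big[\big(J_j(b_j'+\delta'g,z')-J_j(b_j+\delta'g,z)\big)\langle g,v_j\rangle\Big]\le\frac L\delta\|v_j\|\big(\|v_j\|+\|z'-z\|\big).$$

Next, split $z_j(X'-X)$ into its mean and its fluctuation. Using $\|A\|\le N$ and independence across agents,

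$$\sum_j\mathbb E\|z_j(X'-X)\|^2\le\|s-s'\|^2+\frac\theta N\|\alpha u-v\|^2 .$$

We have $\theta/N\le\theta^2$ and $\|v\|\le2\|s-s'\|+2\theta\alpha\|u\|$. Hence

$$\sum_j\mathbb E[(1-\chi_j)Q_j]\le\frac C\delta\big(\|s-s'\|^2+\theta^2\alpha^2\|u\|^2\big). \tag{8}$$

*Step 3: Agents with $\chi_i=1$.* Integrating over $t_i$ gives

$$\mathbb E[\chi_iQ_i]=\theta\alpha\,\mathbb E\big[\Gamma_i^0(x_i+\alpha u_i,u_i,z_i(X'))-\Gamma_i^0(x_i,u_i,z_i(X))\big]. \tag{9}$$

Let $Y_j:=X_j-(1-\chi_j)\delta'g_j$. Then $z_i(X)$ has the law of $z_i(Y)+\delta\hat\sigma_ig$, where $g$ is independent of $(\chi,t)$ and

$$\hat\sigma_i^2:=\frac1{(1-\theta)N^2}\sum_jA_{ij}^2(1-\chi_j).$$

The variable $\hat\sigma_i^2$ has mean $\sigma_i^2$ and variance at most $\sigma_i^2/N^2$. Therefore $\mathbb E|\hat\sigma_i-\sigma_i|\le\mathbb E|\hat\sigma_i^2-\sigma_i^2|/\sigma_i\le1/N$, the case $\sigma_i=0$ being trivial.

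The vectors $Y_j-s_j$ are independent and centered, with norms at most $\|x_j-s_j\|+\|u_j\|$. Therefore $\mathbb E\|z_i(Y)-z_i(s)\|\le(\|x-s\|+\|u\|)/N$. These two estimates yield

$$\big|\mathbb E\Gamma_i^0(x_i,u_i,z_i(X))-\Gamma_i^\delta(x_i,u_i,z_i(s))\big|\le\frac CN(\|x-s\|+\|u\|+1).$$

The same argument applies to $X'$, with $(x+\alpha u,s')$ in place of $(x,s)$. Summing (9), we obtain

$$\sum_i\mathbb E[\chi_iQ_i]\le\theta\alpha\big(-\Sigma+C(\|x-s\|+\|s-s'\|+\|u\|+1)\big). \tag{10}$$

To conclude, combine (7), (8) and (10), divide by $\theta\alpha\ge N^{-3/2}$, and use $\|s-s'\|\le1+\|s-s'\|^2$. ∎

Removing the smoothing by Lipschitz continuity would cost about $\delta\sigma_i$ per agent, which is too much for agents of large degree. We remove it one scale at a time instead. Since the weights are nonnegative, the noise sensed by such an agent can be reproduced by a much smaller *common* shift of all strategies. Lemma 3.1 then applies to that shift.

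**Lemma 3.2.** Let $s,s'\in\mathcal S^{\rho/4}$, $\eta\in[N^{-1/2},1]$ and $x,\ x+2u\in\mathcal S$. Then

$$\begin{aligned}&\sum_i\big(\Gamma_i^0(x_i,u_i,z_i(s))-\Gamma_i^0(x_i+u_i,u_i,z_i(s'))\big)\\&\qquad\le C\eta\|u\|^2+C\ell^2(\|x-s\|+\|u\|)+\frac{C\ell^3}\eta\big(\|s-s'\|^2+N\varepsilon(A)\big).\end{aligned}$$

*Proof.* Let $D$ attain the minimum in (2). Put $\delta_k:=2^{-k}\delta_0$, and let $K\le C\ell$ be the largest index with $\delta_K\ge N^{-1/2}$. Let $\alpha:=1/(2K+1)$ and $x^m:=x+m\alpha u$. Number the pairs

$$(\delta_K,s),\dots,(\delta_1,s),(\delta_0,s),(\delta_0,s'),(\delta_1,s'),\dots,(\delta_K,s')$$

by $m=0,\dots,2K+1$. If $(\delta,q)$ is the $m$-th pair, set $\gamma_i^m:=\Gamma_i^\delta(x_i^m,u_i,z_i(q))$.

Since $\delta_K\sigma_i\le2/N$, the sum in the statement differs by at most $C$ from

$$\sum_{m=0}^{2K}\sum_i(\gamma_i^m-\gamma_i^{m+1}).$$

Note that $x^m$ and $x^m+(1+\alpha)u$ belong to $\mathcal S$ for $m\le2K$. The middle step $m=K$ obeys the stated bound by Lemma 3.1, because $1/(\alpha\delta_0^2)\le C\ell^2$. Every other step keeps a profile $q\in\{s,s'\}$ fixed and passes between two scales $\delta_k$ and $2\delta_k$. We fix such a step and distinguish two kinds of agents.

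*Agents with $d_i<D$.* Convexity gives $\Gamma_i^0(x_i^m,u_i,z_i(q))\le\Gamma_i^0(x_i^{m+1},u_i,z_i(q))$. Hence

$$\gamma_i^m-\gamma_i^{m+1}\le C\delta_k\sigma_i\le C\delta_k\sqrt{d_i}/N .$$

The total over these agents and over all steps is at most $CN\varepsilon(A)$.

*Agents with $d_i\ge D$.* Let $r_i:=N\sigma_i/d_i$. The Cauchy–Schwarz inequality and $A_{ij}^2\le A_{ij}$ give $N^{-1/2}\le r_i\le D^{-1/2}$. Since $z_i(q\oplus w)=z_i(q)+(d_i/N)w$ and Gaussian variances add,

$$\Gamma_i^{2\delta_k}(\cdot,\cdot,z_i(q))=\mathbb E\,\Gamma_i^{\delta_k}\big(\cdot,\cdot,z_i(q\oplus\sqrt3\,\delta_kr_ig)\big).$$

Consequently, $\gamma_i^m-\gamma_i^{m+1}=\mathbb E\phi_i(\sqrt3\,\delta_kr_ig)$, where

$$\phi_i(w):=\Gamma_i^{\delta_k}(x_i^m,u_i,z_i(q'))-\Gamma_i^{\delta_k}(x_i^m+\alpha u_i,u_i,z_i(q'')).$$

Here $(q',q'')=(q,q\oplus w)$ if $m<K$, and $(q',q'')=(q\oplus w,q)$ if $m>K$.

Partition these agents into at most $C\ell$ classes $I=\{i:r/2<r_i\le r\}$, with $r\in\{2^{-h}D^{-1/2}:h\ge0\}$. For $i\in I$, the density of $r_ig$ is at most $2^n$ times that of $rg$. With the common shift $w:=\sqrt3\,\delta_krg$, we thus have

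$$\sum_{i\in I}(\gamma_i^m-\gamma_i^{m+1})\le2^n\,\mathbb E\sum_{i\in I}[\phi_i(w)]_+ .$$

By (6), the event $\|w\|>\rho/4$ contributes at most $C$. Otherwise $q\oplus w\in\mathcal S^{\rho/2}$. In that case we apply Lemma 3.1 to $q',q'',x^m$ and the vector $u_I$, which equals $u$ on $I$ and vanishes elsewhere. We have $\mathbb E\|q'-q''\|^2=N\,\mathbb E\|w\|^2\le3n\delta_k^2N/D$, so the factor $\delta_k^2$ cancels. Using $N/D\ge1$,

$$\sum_{i\in I}(\gamma_i^m-\gamma_i^{m+1})\le C\Big(\frac{N}{\alpha\eta D}+\alpha\eta\|u_I\|^2+\|x-s\|+\|u\|+\|s-s'\|\Big).$$

Now sum over the classes and the $2K$ steps. The result follows from $\sum_I\|u_I\|^2\le\|u\|^2$, $2K\alpha\le1$, $1/\alpha\le C\ell$ and $1/D\le\varepsilon(A)$. ∎

### B. Quadratic growth of regret

We can now bound the change in regret caused by a change in the opponents' profile.

**Theorem 3.3.** Suppose that Assumption 1 holds and $A$ is monotone. For all $x\in\mathcal S$ and $s,s'\in\mathcal S^{\rho/4}$,

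$$\mathcal R_A(x,s')\le C\ell\,\mathcal R_A(x,s)+C\ell^3\|x-s\|+C\ell^4\big(\|s-s'\|^2+N\varepsilon(A)\big).$$

In particular, $\mathcal R_A(s^A,s')\le C\ell^4(\|s'-s^A\|^2+N\varepsilon(A))$.

*Proof.* Let $y$ be the profile of best responses to $s'$. Put $M:=\lceil\log_2N\rceil$ and $u^m:=2^{-m}(y-x)$ for $m=1,\dots,M$, so that $x+2u^m\in\mathcal S$. By the definition of regret,

$$\Gamma_i^0(x_i,u_i^m,z_i(s))\ge-R_i(x_i,z_i(s)).$$

The increments at $z_i(s')$ telescope:

$$\begin{aligned}-\sum_{m=1}^M\Gamma_i^0(x_i+u_i^m,u_i^m,z_i(s'))&=J_i(x_i+u_i^M,z_i(s'))-J_i(y_i,z_i(s'))\\&\ge R_i(x_i,z_i(s'))-C/N.\end{aligned}$$

Applying Lemma 3.2 to each $u^m$ and summing gives

$$\begin{aligned}\mathcal R_A(x,s')\le{}&M\mathcal R_A(x,s)+C\eta\|y-x\|^2+C\ell^2\|y-x\|\\&+C\ell^3\|x-s\|+\frac{C\ell^4}\eta\big(\|s-s'\|^2+N\varepsilon(A)\big),\end{aligned}$$

with $C$ independent of $\eta$. Choose $\eta$ to be a small constant. By Young's inequality and (1), the two terms involving $y$ sum to at most

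$$\frac\mu4\|y-x\|^2+C\ell^4\le\frac12\mathcal R_A(x,s')+C\ell^4 .$$

Since $N\varepsilon(A)\ge1$, rearranging proves the claim. ∎

In general strongly monotone games with Lipschitz costs, small regret does not imply proximity to the equilibrium. For example, let two agents on $[-1,1]$ share the cost $\frac12(s_1^2+s_2^2)+2\sqrt{(s_1-s_2)^2+\epsilon^2}$. The equilibrium is $(0,0)$, but $(1,1)$ has regret $O(\epsilon)$. The next result rules out this behavior at the scale of a large network.

**Corollary 3.4.** Suppose that Assumption 1 holds and $A$ is monotone. For all $s\in\mathcal S$,

$$\|s-s^A\|^2\le C\ell^5\,\mathcal R_A(s,s)+C\ell^8N\varepsilon(A).$$

*Proof.* Let $u:=s^A-s$ and $\beta\in(0,1/2]$. With independent $t_i$ uniform on $[0,1]$, set $X_i:=s_i+\beta t_iu_i$ and $X':=X+(1-\beta)u$. Both profiles lie in $\mathcal S$, and $\|X-s\|,\|X'-s^A\|\le\beta\|u\|$. The aggregates of agent $i$ do not depend on $t_i$, so

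$$\begin{aligned}\mathbb E\langle F_i(X),\beta u_i\rangle&=\mathbb E\big[J_i(s_i+\beta u_i,z_i(X))-J_i(s_i,z_i(X))\big]\ge-\mathbb ER_i(s_i,z_i(X)),\\ \mathbb E\langle F_i(X'),\beta u_i\rangle&=\mathbb E\big[J_i(s_i^A,z_i(X'))-J_i(s_i^A-\beta u_i,z_i(X'))\big]\le\mathbb ER_i(s_i^A,z_i(X')).\end{aligned}$$

Strong monotonicity, followed by two applications of Theorem 3.3, gives

$$\begin{aligned}\frac{\mu\beta}2\|u\|^2&\le\mathbb E\mathcal R_A(s,X)+\mathbb E\mathcal R_A(s^A,X')\\&\le C\ell\,\mathcal R_A(s,s)+C\ell^4\big(\beta^2\|u\|^2+N\varepsilon(A)\big).\end{aligned}$$

The claim follows by taking $\beta=c\ell^{-4}$ with $c$ small. ∎

## IV. Regret Analysis

In this section, we return to the random network model. We first bound the regret of the learned profile and of the learning process, and then examine the sharpness of these bounds.

### A. Regret guarantees

Theorem 3.3 compares two profiles over one network, whereas we now need to compare two networks at one profile. We connect the two realizations through a small common shift of the strategies.

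**Theorem 4.1.** Suppose that Assumptions 1 and 2 hold. Then

$$\frac1N\mathbb E\,\mathcal R_A(\bar s,\bar s)\le C\ell^8\,\bar\varepsilon,\qquad\frac1N\mathbb E\big[\|\bar s-s^A\|^2\,\mathbf 1_{\{A\text{ monotone}\}}\big]\le C\ell^{13}\,\bar\varepsilon .$$

Here $\bar\varepsilon\le2N^{-2/3}$ for every network model, and $\bar\varepsilon$ satisfies (4) in terms of the expected degrees.

*Proof. Step 1: Typical networks.* Let $D$ attain the minimum in (2) for $\bar A$. By (3), $D\ge N^{2/3}/2$. Let $\mathcal H:=\{i:\bar d_i\ge D\}$ and $r:=C_1\sqrt{\ell/D}$, where $C_1\ge1$ is a large constant. Then $r\to0$ as $N\to\infty$, and $1\le Nr^2\le C\ell N\bar\varepsilon$.

Call $A$ *typical* if it is monotone and every $i\in\mathcal H$ satisfies

$$\bar d_i/2\le d_i(A)\le2\bar d_i,\qquad\|z_i(\bar s|A)-z_i(\bar s|\bar A)\|_\infty\le r\bar d_i/N .$$

The entries of row $i$ are independent, lie in $[0,1]$, and have total variance at most $\bar d_i$. By Bernstein's inequality, the displayed conditions fail for a given $i$ with probability at most $Ce^{-cr^2D}$, where $c$ does not depend on $C_1$. This is at most $N^{-2}$ for large $C_1$. Hence $A$ is typical with probability at least $1-2/N$.

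For typical $A$, the threshold $D/2$ in (2) gives $\varepsilon(A)\le2/D+N^{-2}\sum_{i\notin\mathcal H}\sqrt{d_i(A)}$. By Jensen's inequality and (3),

$$\mathbb E\,\varepsilon(A)\le C\bar\varepsilon. \tag{11}$$

*Step 2: An independent copy.* Write $\mathcal R^*:=\mathbb E\mathcal R_A(\bar s,\bar s)$, and let $A'$ be an independent copy of $A$. Let $x$ be the profile of best responses to $\bar s$ over $A$ if $A$ is typical, and let $x:=\bar s$ otherwise. The profile $x$ is independent of $A'$, and $\bar s$ is an equilibrium of the expected game. Together with (1), this gives

$$\mathcal R^*\le\mathbb E\mathcal R_{A'}(x,\bar s),\qquad\mathbb E\|x-\bar s\|^2\le2\mathcal R^*/\mu. \tag{12}$$

*Step 3: Passing from $A'$ to $A$.* Fix typical $A$ and $A'$. Let $w'$ be uniform on $[-r,r]^n$ and $w$ uniform on $[-8r,8r]^n$.

For $i\in\mathcal H$, put $\omega:=r\bar d_i/N$. Then $z_i(\bar s\oplus w'|A')$ is uniform on a cube with half-side in $[\omega/2,2\omega]$, and $z_i(\bar s\oplus w|A)$ is uniform on a cube with half-side in $[4\omega,16\omega]$. The centers are within $2\omega$ of each other in the maximum norm. The second cube therefore contains the first, and the first density is at most $32^n$ times the second.

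For $i\notin\mathcal H$, the two aggregates differ by at most $C\xi_i$, where

$$\xi_i:=\|z_i(\bar s|A)-z_i(\bar s|A')\|+r\big(d_i(A)+d_i(A')\big)/N .$$

Since $R_i$ is nonnegative and Lipschitz in $z$, it follows that

$$\mathbb E_{w'}\mathcal R_{A'}(x,\bar s\oplus w')\le32^n\,\mathbb E_w\mathcal R_A(x,\bar s\oplus w)+C\sum_{i\notin\mathcal H}\xi_i. \tag{13}$$

Both shifted profiles lie in $\mathcal S^{\rho/4}$. We apply Theorem 3.3 over $A'$, and then over $A$, where $\mathcal R_A(x,\bar s)=0$:

$$\mathcal R_{A'}(x,\bar s)\le C\ell\,\mathcal R_{A'}(x,\bar s\oplus w')+C\ell^3\|x-\bar s\|+C\ell^4N\big(r^2+\varepsilon(A')\big), \tag{14}$$

$$\mathcal R_A(x,\bar s\oplus w)\le C\ell^3\|x-\bar s\|+C\ell^4N\big(r^2+\varepsilon(A)\big). \tag{15}$$

*Step 4: Averaging.* For $i\notin\mathcal H$, we have $\mathbb E\xi_i\le C(\sqrt{\bar d_i}+r\bar d_i)/N\le C\sqrt{\ell\bar d_i}/N$. Thus $\sum_{i\notin\mathcal H}\mathbb E\xi_i\le C\sqrt\ell\,N\bar\varepsilon$.

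Pairs $(A,A')$ that are not both typical contribute at most $C$ to $\mathbb E\mathcal R_{A'}(x,\bar s)$. Combining (11)–(15), we obtain

$$\mathcal R^*\le C\ell^4\sqrt{\mathcal R^*}+C\ell^6N\bar\varepsilon .$$

Since $N\bar\varepsilon\ge1$, this implies $\mathcal R^*\le C\ell^8N\bar\varepsilon$. The second claim follows from Corollary 3.4 and (11). ∎

The quadratic bound of Theorem 3.3 also controls the regret incurred while the agents are still learning.

**Corollary 4.2.** Suppose that Assumptions 1 and 2 hold, and let $p:=\min_i\bar P_{ii}$. Run (5) from $s^1\in\mathcal S$ with $\tau^k=1/(\mu pk)$. Then, for all $T\ge1$,

$$\frac1{NT}\sum_{k=1}^T\sum_i\mathbb E\,R_i\big(s_i^k,z_i(s^k|A^k)\big)\le C\ell^4\,\frac{1+\log T}{pT}+C\ell^9\,\bar\varepsilon .$$

*Proof.* Let $B:=1/(\mu p)$, $a_i^k:=\mathbb E\|s_i^k-\bar s_i\|^2$ and $h_i^k:=\mathbb E\langle\tilde F_i(s^k),s_i^k-\bar s_i\rangle$. The variable $P_{ii}^k$, row $i$ of $A^k$, and $s^k$ are independent. Nonexpansiveness of the projection therefore gives

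$$a_i^{k+1}\le a_i^k-2\tau^k\bar P_{ii}h_i^k+\bar P_{ii}(\tau^kL)^2 .$$

Since $1/(B\bar P_{ii})\le\mu$, this implies

$$h_i^k-\frac\mu2a_i^k\le\frac{(k-1)a_i^k-ka_i^{k+1}}{2B\bar P_{ii}}+\frac{BL^2}{2k}.$$

Set $U_k:=\sum_i(h_i^k-\frac\mu2a_i^k)$. Telescoping, as in [11], yields $\sum_{k\le T}U_k\le\frac12NBL^2(1+\log T)$.

Strong monotonicity of $\tilde F$ and the variational inequality at $\bar s$ give $U_k\ge\frac\mu2\mathbb E\|s^k-\bar s\|^2$. Strong convexity of each $\tilde J_i$ in $s_i$ gives

$$U_k\ge\sum_i\mathbb E\big[\tilde J_i(s^k)-\tilde J_i(\bar s_i,s_{-i}^k)\big]=\mathbb E\mathcal R_{A^k}(s^k,s^k)-\mathbb E\mathcal R_{A^k}(\bar s,s^k).$$

When $A^k$ is monotone, we apply Theorem 3.3 with $x=s=\bar s$ and $s'=s^k$. The other realizations contribute at most $C$. By Theorem 4.1 and (11),

$$\mathbb E\mathcal R_{A^k}(\bar s,s^k)\le C\ell^4\,\mathbb E\|s^k-\bar s\|^2+C\ell^9N\bar\varepsilon .$$

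Hence $\mathbb E\mathcal R_{A^k}(s^k,s^k)\le C\ell^4U_k+C\ell^9N\bar\varepsilon$. Summing over $k$ completes the proof. ∎

### B. Lower bounds

The following family has $n=1$, $\mathcal S_i=[-1,1]$, $\rho=1$, $\bar P_{ii}=1/2$ and a deterministic $G$. Agents are either *leaders* or *followers*. A leader has a zero row in $G$ and cost $\frac12(s_j-1)^2$. A follower's row has exactly $d\ge1$ nonzero entries, which equal one and lie in leaders' columns. Its cost is

$$J_i(s_i,z):=\frac12s_i^2+\delta^2H\Big(\frac{s_i}\delta-\frac{z-\bar z_i}{\delta^2}\Big),$$

where $H(t):=\sqrt{1+t^2}$, $\bar z_i:=\frac1{2N}\sum_jG_{ij}$ and $\delta\in(0,1]$. Here and below, the quadratic terms are continued affinely outside $[-4,4]$. Since $|H'|\le1$, Assumption 1 holds with absolute constants.

**Lemma 4.3.** In this family:

1. If $\delta\ge\|G\|/N$, then every stage network is monotone with $\mu=3/4$.
2. If $\delta^2\ge\sqrt d/N$, then every follower satisfies

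$$2\,\mathbb ER_i(\bar s_i,z_i(\bar s|A))\ge\mathbb E(\bar s_i-s_i^A)^2\ge\frac{c\,d}{N^2\delta^2}.$$

*Proof.* 1) At any profile in $\mathcal S^\rho$, let $H_i''\in(0,1]$ be the value of $H''$ at the argument appearing in follower $i$'s cost. Since $\|A\|\le\|G\|$,

$$u^\top\nabla F\,u=\|u\|^2+\sum_{\text{followers}}H_i''\Big(u_i^2-\frac{u_iz_i(u|A)}\delta\Big)\ge\|u\|^2-\frac{\|Au\|^2}{4N^2\delta^2}\ge\frac34\|u\|^2 .$$

2) Leaders play $1$ in both $\bar s$ and $s^A$. For a follower, $\zeta:=(z_i(\bar s|A)-\bar z_i)/\delta^2$ is therefore $1/(2N\delta^2)$ times a sum of $d$ independent uniform signs. Its expected cost is even and strictly convex, so $\bar s_i=0$.

Its stage equilibrium strategy is $s_i^A=\delta\beta(\zeta)$, where $\beta=H'(\zeta-\beta)$. The function $\beta$ is odd and increasing. Because $H'(t)\ge t/\sqrt2$ on $[0,1]$, we have $\beta(\zeta)\ge\zeta/3$ on $[0,1]$.

By the Paley–Zygmund inequality, $|\zeta|\ge\sqrt d/(4N\delta^2)$ with probability at least $3/16$. This threshold is at most one, which proves the second inequality. The first follows from strong convexity in $s_i$. ∎

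**Theorem 4.4.** For all integers $2\le d\le N/2$, there is a game with expected degrees in $\{0,d/2\}$ that satisfies Assumptions 1 and 2 with absolute constants, and in which both left-hand sides in Theorem 4.1 are at least

$$c\min\{\sqrt d/N,\ 1/d\}\ \ge\ c\,\bar\varepsilon/2 .$$

In particular, the exponent $2/3$ is optimal.

*Proof.* Form $\lfloor N/(2d)\rfloor$ disjoint groups, each with $d$ leaders and $d$ followers. Link every follower to all leaders of its group, and make the remaining agents isolated leaders. There are at least $N/4$ followers, and $\|G\|=d$.

Apply Lemma 4.3 with $\delta^2=\max\{d^2/N^2,\sqrt d/N\}$. The comparison with $\bar\varepsilon$ is (4). The last claim follows by taking $d=\lceil N^{2/3}\rceil$. ∎

Finally, we show that the hypotheses and the averaging in Theorem 4.1 are needed.

**Proposition 4.5.** For infinitely many $N$, there are games satisfying Assumption 1, with costs strongly convex in the own strategy and all constants absolute, that have the following properties. Regret is evaluated at $\bar s$.

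1. *Individual agents.* Assumption 2 holds and $\bar\varepsilon\le C/N$, but $\lfloor\sqrt N\rfloor$ agents have expected regret at least $cN^{-1/2}$.
2. *Signed links.* Assumption 2 holds with link weights in $[-1,1]$, and half of the agents have expected regret at least $cN^{-1/2}$.
3. *No margin.* Assumption 2 holds with $\rho=0$, and half of the agents have expected regret at least $cN^{-1/2}$.
4. *Monotonicity only in expectation.* $\tilde F$ is strongly monotone on $\mathcal S^1$, and half of the agents have expected regret at least $c(N\log N)^{-1/2}$.

*Proof.* In parts 1–3, we use the family above with $\delta=N^{-1/4}$. Then $\delta^2\ge\sqrt d/N$, and part 2 of Lemma 4.3 gives regret at least $cN^{-1/2}$ whenever $d\ge N/2$.

1) Link $m=\lfloor\sqrt N\rfloor$ followers to all $d=N-m$ leaders. Then $\|G\|=\sqrt{md}\le N\delta$.

2) Let $N=2d$ with $d$ a power of two. Link $d$ followers to $d$ leaders through a Hadamard matrix. Then $\|G\|=\sqrt d\le N\delta$, and the proof of Lemma 4.3 is unchanged.

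3) Let $N=2d$, link $d$ followers to all $d$ leaders, and give each leader the strategy set $\{1\}$. Differences $u$ of feasible profiles then satisfy $Au=0$, so every stage game is strongly monotone on $\mathcal S$.

4) Let $N=2d$ be large and let all agents participate. Take $d$ leaders with strategy set $[2,3]$ and cost $\frac12s_j^2$. Take $d$ followers with strategy set $[-1,1]$, linked to the leaders by independent weights uniform on $[0,1]$. The followers' costs are

$$J_i(s_i,z)=\frac12s_i^2+\frac{\delta^2}4\sin\Big(\frac{s_i}\delta\Big)\cos\Big(\frac z{\delta^2}\Big),\qquad\delta^2:=\frac1{12\sqrt{N\ell}} .$$

They are uniformly Lipschitz and $3/4$-strongly convex in $s_i$ on $[-2,2]$.

For $s_j\in[1,4]$ and $\lambda\in\{1,2\}$, the characteristic function of $G_{ij}s_j/N$ at $\lambda/\delta^2$ has modulus $\sin(t)/t\le e^{-t^2/6}$. Here $t=\lambda s_j/(2N\delta^2)$ lies in $[6\sqrt{\ell/N},1]$. A product of at least $d-1\ge N/3$ such factors is at most $N^{-2}$.

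Since $N\delta^2\ge1$, the function $s\mapsto\mathbb E\cos(z_i(s|A)/\delta^2)$ and its first partial derivatives are therefore at most $N^{-2}$ in absolute value on $\mathcal S^1$. The same bound holds for $\mathbb E\cos(2z_i(s|A)/\delta^2)$. Thus $\nabla\tilde F$ differs from the identity by at most $N^{-2}$ in each entry, and $\tilde F$ is $1/2$-strongly monotone on $\mathcal S^1$.

A follower's expected cost is at least $-\delta^2N^{-2}$. In hindsight it could play $-\delta a$, where $a:=\frac14\cos(z_i(\bar s|A)/\delta^2)$. This costs $\delta^2(a^2/2-a\sin a)\le-\delta^2a^2/3$. Since $\mathbb Ea^2\ge1/48$, its expected regret is at least $c\delta^2$. ∎

Part 1 also answers the counting question from the introduction for dense networks. If $\bar\varepsilon=O(1/N)$, Theorem 4.1 allows at most $O(\ell^8\sqrt N)$ agents to have expected regret of order $N^{-1/2}$, and $\lfloor\sqrt N\rfloor$ such agents can occur.

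## V. Conclusion

In large network games with Lipschitz costs, strong monotonicity provides much of the regularity that is usually assumed separately. For random networks with random participation, it lowers the worst-case average stage regret from $N^{-1/2}$ to $N^{-2/3}$, and to $1/N$ on dense networks. It also places the learned profile near the exact stage equilibrium. The exponents are optimal, while the correct logarithmic factors remain open.
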